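# Joint Influences on Product Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-down greedy heuristic estimates influences by drawing a random input, re-randomizing each coordinate separately, and recording which labels change. It then averages these records one coordinate at a time. We ask what the same samples are worth when $k$ coordinates may be examined together, and we show that they are worth exactly a factor of $k$ in the exponent. Under the uniform distribution, learning $s$-term DNF formulas on $\mathrm{poly}(s)$ variables from statistics of order $k$ has complexity $s^{\Theta((\log s)/k)}$, for every $k$ up to a constant multiple of $\log s/\log\log s$.

The upper bound is a top-down search that also works under arbitrary product distributions, with a bound in terms of width. At full order it learns polynomial-size DNF in time $n^{O(\log\log n)}$ from **non-adaptive queries at distance one** from the examples. The published local-query algorithm with this running time needs distance $\Theta(\log n)$. For balanced decision trees of size $s$ under any product distribution, the search runs in time $s^{O(\log\log s)}\mathrm{poly}(n/\epsilon)$.

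## 1. Introduction

Influence-based splitting is one of the few greedy principles for decision trees with worst-case guarantees. Blanc, Lange and Tan [BLT20] (ITCS'20) analyzed it under the uniform distribution. Soltani Moakhar, Ghahremani, Banihashem and Hajiaghayi [SGBH26] (ICML'26) studied it under arbitrary product distributions and gave a sample-based implementation. For a balanced target tree of size $s$, their bound is $s^{O(\log s\cdot\log(e/\epsilon))}$.

That implementation makes unusually mild use of label queries. Each query is within one bit of a random example, and none depends on an earlier answer. We study how much information these queries carry.

### 1.1 The Greedy Heuristic and Its Samples

The sampler of [SGBH26] draws $x\sim\mu$ and, for every coordinate $i$, forms $x^{(i)}$ by re-randomizing $x_i$. The pair $(x,x^{(i)})$ goes into a multiset reserved for coordinate $i$, from which the score of splitting on $i$ is estimated.

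All $n$ pairs share the point $x$. The sample therefore reveals which coordinates are pivotal *at the same input*, and filing the pairs by coordinate discards this. We say that a statistic has *order $k$* if it has degree at most $k$ in the labels $f(x^{(1)}),\dots,f(x^{(n)})$. Random examples provide order $0$, and influences at the leaves of a tree have order $1$. Our question is how much each further order helps.

### 1.2 Our Contributions

We answer this for DNF formulas, which include decision trees. Our upper bound allows some dependence between coordinates, measured by a parameter $\alpha\ge1$ defined in Section 3. Every product distribution has $\alpha=1$, whatever its biases.

**Theorem 1.1 (Main Result).** *Let $\mu$ be $\alpha$-near-product, let $f$ be a DNF of width at most $W$, and let $\epsilon\in(0,1/2)$. Suppose that at most $s$ terms of $f$, each of width at most $w\le W$, cover all positive inputs outside a set of measure $\epsilon/4$. For every $1\le k\le w$, Algorithm 1 returns a DNF with $O(s\log(1/\epsilon))$ terms and error at most $\epsilon$. It uses order-$k$ queries of tolerance $(2\alpha)^{-O(w)}(\epsilon/s)^{O(1)}$ and runs in time*
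$$
\mathrm{poly}(n)\cdot(\alpha W)^{O(w)}\cdot\left(\frac{(2\alpha)^w s}{\epsilon}\right)^{O(w/k)}.
$$

In the next two statements the queries are answered from samples, and the algorithm succeeds with probability at least $0.99$.

**Corollary 1.2 (DNF of Any Width).** *Fix $\alpha\ge1$ and $c>0$. Let $\mu$ be $\alpha$-near-product with all marginals in $[c,1-c]$. For every $k\ge1$, the class of $s$-term DNF can be learned from order-$k$ statistics of $\mathrm{poly}(s/\epsilon)\log n$ samples in time*
$$
\mathrm{poly}(n)\cdot(s/\epsilon)^{O\left(\frac{\log(s/\epsilon)}{k}+\log\log(4s/\epsilon)\right)}.
$$

**Corollary 1.3 (Decision Trees).** *Let $\mu$ be any product distribution, and let $f$ have a decision tree of depth $D_{opt}\ge2$ and average depth $\Delta_{opt}$. Then $f$ can be learned from the same kind of samples in time*
$$
D_{opt}^{\,O(\min(D_{opt},\ \Delta_{opt}/\epsilon))}\cdot\mathrm{poly}(n/\epsilon).
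$$

The dependence on $k$ is optimal, even for learners with unlimited computation and arbitrary hypotheses.

**Theorem 1.4 (Lower Bound).** *There is a constant $c_0>0$ such that the following holds for all large $w$ and all $1\le k\le w/(100\log_2w)$. Consider any algorithm that makes at most $2^{c_0w^2/k}$ order-$k$ queries of tolerance $2^{-c_0w^2/k}$ under the uniform distribution. There are a DNF of width at most $w$, with at most $2^w$ terms and variables, and a valid oracle for it, on which the algorithm's error exceeds $1/3$ with probability $1-o(1)$.*

Taking $s=2^w$ gives the complexity $s^{\Theta((\log s)/k)}$ stated in the abstract. In particular, ordinary influences, at any number of leaves, improve the exponent for DNF by at most a constant factor over statistics of random examples. The same samples, read jointly, reduce it from $\log s$ to $\log\log s$.

### 1.3 Broader Context of Learning with Queries

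Under the uniform distribution, random examples suffice to learn DNF in time $n^{O(\log(s/\epsilon))}$ [Ver90]. For polynomial size this is optimal among statistical query algorithms [BFJKMR94]. Unrestricted membership queries give time $n^{O(\log\log n)}$ at constant error [Man95], and even polynomial time [Jac97]. Labeled random walks also give polynomial time [BMOS05]. These faster algorithms compare labels at points that differ in many coordinates, whereas our sampler changes only one.

## 2. Related Works

Awasthi, Feldman and Kanade [AFK13] introduced local membership queries. With queries at distance $O(\log n)$, they learn decision trees in polynomial time under product distributions of bounded bias. They also learn polynomial-size DNF in time $n^{O(\log\log n)}$ under the uniform distribution. Corollary 1.2 attains the latter time at distance one, and it covers their class of locally smooth distributions.

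The closest algorithm is that of Bary-Weisberg, Daniely and Shalev-Shwartz [BDS20]. It uses queries at distance one to read a term from the pivotal coordinates of a positive example. It works for any distribution, provided that every term has "evident" examples, at which all its variables are pivotal. We assume no such examples, and assemble a term from several pivotal sets.

**Influence-based tree learning.** Blanc, Lange, Qiao and Tan [BLQT22] learn size-$s$ trees under the uniform distribution in time $\mathrm{poly}(n)\cdot(s/\epsilon)^{O(\log((\log s)/\epsilon))}$ by branching over influential variables. At $\epsilon=1/s$ this bound is $s^{O(\log s)}$, while Corollary 1.2 remains $s^{O(\log\log s)}$. Their hypothesis is a tree, whereas ours is a DNF.

**Tools.** Lemma 4.1 replaces the influential-variable inequality of [OSSS05]. It rests on Nisan's observation that flipping a minimal sensitive block makes every coordinate of the block sensitive [Nis91]. Lemma 4.2 is a weighted sensitivity moment bound. Bounds of this kind are known for the uniform distribution [GSTW16], and our proof is an encoding argument in the style of [Raz95]. The level-wise search is the Apriori method [AS94]. The lower bound uses the polynomial designs of [NW94] in an extension of the statistical query model [Kea98].

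## 3. Preliminaries

**Setting.** Let $f:\{0,1\}^n\to\{\pm1\}$, and let $\mu$ have full support. For product distributions this loses nothing, since constant coordinates can be deleted. Write $p_i(b)=\Pr_\mu[x_i=b]$. We call $\mu$ *$\alpha$-near-product* if
$$
p_i(b)/\alpha\le\Pr_\mu[x_i=b\mid x_{-i}]\le\alpha\,p_i(b)\qquad\text{for all } i,\ b,\ x_{-i}.
$$
A locally $\alpha$-smooth distribution in the sense of [AFK13] has this property, because its conditionals and marginals all lie in $[\frac1{1+\alpha},\frac{\alpha}{1+\alpha}]$.

Write $x^{\oplus i}$ for $x$ with coordinate $i$ flipped. For $z=x^{\oplus i}$, the definition gives
$$
\mu(z)\,p_i(x_i)\ge\alpha^{-2}\mu(x)\,p_i(z_i)
\qquad\text{and}\qquad
\mu(z)\ge\alpha^{-1}\mu(x)\,p_i(z_i).\tag{1}
$$

We use two forms of access to $f$.

- *Sample.* Draw $x\sim\mu$ and independent bits $x_i'\sim p_i$. Let $x^{(i)}$ be $x$ with $x_i$ replaced by $x_i'$. Return $(x,x',y_0,y)$, where $y_0=f(x)$ and $y_i=f(x^{(i)})$.
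- *Order-$k$ query of tolerance $\tau$.* Choose a function $\varphi(x,x',y_0,y)\in[-1,1]$ that, for each fixed $(x,x',y_0)$, has degree at most $k$ in $y\in\{\pm1\}^n$. Receive its expectation over a sample, up to additive error $\tau$.

Any statistic that inspects $k$ of the labels $y_i$ per sample has order $k$, even if it chooses them adaptively.

**Notation.** A *term* $\rho$ is a set of literals on distinct variables $\mathrm{var}(\rho)$, and its *width* is $|\rho|$. We write $x\models\rho$ if $x$ satisfies it, $\mu(\rho)$ for the probability of this event, and $p(\rho)$ for the product of the marginal probabilities of its literals. The chain rule gives $\mu(\rho)\le\alpha^{|\rho|}p(\rho)$. The *error* of a term is
$$
\mathrm{err}(\rho)=\Pr[x\models\rho,\ f(x)=-1].
$$
For a nonempty term $J$ on variables outside $\mathrm{var}(\rho)$, the *joint score* is
$$
\mathrm{Score}(\rho,J)=\Pr\big[x\models\rho\cup J,\ \ y_0=+1,\ \ y_i=-1\text{ for all }i\in\mathrm{var}(J)\big].
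$$
This is a query of order $|J|$, and it can only increase when $J$ shrinks. Under a product distribution, the score of coordinate $i$ at leaf $\rho$ in [SGBH26] is twice the sum of the joint scores of the two literals on $i$. Finally, put
$$
\mathrm{Tot}_j(\rho)=\sum_{|J|=j}\mathrm{Score}(\rho,J).
$$

## 4. Main Theoretical Results

We first describe the algorithm. We then prove Theorem 1.1 through lemmas that compare the joint score of a correct extension with the total score of its competitors.

### 4.1 The Top-Down Search

The algorithm grows terms from the empty term. Each node holds some *credit*, which it divides among its extensions in proportion to their joint scores. Nodes with too little credit are dropped. The parameters are
$$
M=\lceil s\ln(8/\epsilon)\rceil,\qquad
\gamma=\frac{\epsilon}{12M},\qquad
\theta=\frac{\gamma\epsilon}{4s(2\alpha)^{3w}},\qquad
\tau=\frac\theta4,
$$
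$$
r=\lceil\ln(1/\gamma)\rceil,\qquad
Q=48\alpha^5r^2W^3,\qquad
\lambda=Q^{-w}\theta^{1+w/k}.
$$
A hat denotes an estimate with additive error at most $\tau$.

**Algorithm 1: Top-Down Search with Joint Scores**

1. Create a root with term $\emptyset$ and credit $1$.
2. Process every node, with term $\rho$ and credit $\kappa$, as follows. Set $\mathcal H_0=\{\emptyset\}$. For $j=1,\dots,\min(k,w-|\rho|)$:
   - Let $\mathcal H_j$ contain every $J$ that extends a member of $\mathcal H_{j-1}$ by one literal on an unused variable and has $\widehat{\mathrm{Score}}(\rho,J)\ge2\tau$.
   - For each $J\in\mathcal H_j$, create a child with term $\rho\cup J$ and credit
   $$\kappa\cdot2^{-j}\cdot\frac{\widehat{\mathrm{Score}}(\rho,J)}{\sum_{J'\in\mathcal H_j}\widehat{\mathrm{Score}}(\rho,J')},$$
   unless this credit is below $\lambda$.
3. Let $\mathcal L$ be the set of node terms $\rho$ with $\widehat{\mathrm{err}}(\rho)\le2\gamma$.
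4. Start with the empty DNF $h$. If $\mathcal L\ne\emptyset$, repeat $M$ times: add to $h$ the term $\rho\in\mathcal L$ that maximizes the estimate of $\Pr[x\models\rho,\ f(x)=+1,\ h(x)=-1]$.
5. Return $h$.

### 4.2 Proof of the Main Theorem

We fix a term of $f$ and follow one branch of the search toward it. While the current subterm has large error, some correct extension has a large joint score (Lemma 4.1). The total score of all extensions is comparable to that error (Lemmas 4.2 and 4.3). The error cancels in the ratio, so the branch keeps enough credit (Lemma 4.4).

**Lemma 4.1 (Every Term Has an Influential Set).** *Let $t$ be a term of $f$ with $|t|\le w$, and let $\rho\subseteq t$ have $\mathrm{err}(\rho)>0$. There is a nonempty $J\subseteq t\setminus\rho$, of some size $j$, with*
$$
\mathrm{Score}(\rho,J)\ge\frac{\mathrm{err}(\rho)\,p(J)}{\alpha^{2j}\,w\binom wj}.
$$

*Proof.* Let $a\models\rho$ be a negative input. Correcting all the literals of $t$ that $a$ violates produces a positive input. Let $J(a)\subseteq t\setminus\rho$ be an inclusion-minimal set of violated literals whose correction produces a positive input, and call that input $z(a)$. The set $J(a)$ is nonempty. By minimality, flipping any one of its variables in $z(a)$ gives a negative input.

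Fix $J$ and consider the inputs $a$ with $J(a)=J$. The map $a\mapsto z(a)$ is injective on them. The event defining $\mathrm{Score}(\rho,J)$ occurs whenever $x=z(a)$ and $x_i'=a_i$ for all $i\in\mathrm{var}(J)$. Applying (1) once per variable of $J$, this has probability
$$
\mu(z(a))\prod_{i\in\mathrm{var}(J)}p_i(a_i)\ \ge\ \alpha^{-2|J|}\mu(a)\,p(J).
$$
Hence $\mathrm{Score}(\rho,J)\ge\alpha^{-2|J|}\,p(J)\,\mu\{a:J(a)=J\}$.

Over nonempty $J\subseteq t\setminus\rho$, the masses $\mu\{a:J(a)=J\}$ sum to $\mathrm{err}(\rho)$, while the weights $1/(w\binom w{|J|})$ sum to at most $1$. Some mass is therefore at least $\mathrm{err}(\rho)$ times its weight. ∎

Single literals would not suffice here. For the Tribes function of width $w$, every literal has score $2^{-\Theta(w)}$ at the root. A whole tribe also has joint score $2^{-\Theta(w)}$, but it supplies $w$ literals at once.

Next we bound the competition. For a negative input $a$, define its weighted sensitivity
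$$
\Lambda(a)=\sum_{i:\,f(a^{\oplus i})=+1}p_i(1-a_i),
$$
and set $\Lambda=0$ on positive inputs.

**Lemma 4.2 (Sensitivity of Negative Inputs).** *For every integer $r\ge1$,*
$$
\mathbb E_\mu\big[\Lambda^r\,\mathbf 1[\Lambda\ge2r^2W]\big]\le2(\alpha rW)^r.
$$

The proof is in Appendix A.1.

**Lemma 4.3 (Total Score vs. Error).** *For all $\rho$ and $j\ge1$, we have $\mathrm{Tot}_j(\rho)\le W^j$. If $\mathrm{err}(\rho)\ge\gamma$, then also*
$$
\mathrm{Tot}_j(\rho)\le8\alpha^3r^2W^j\,\mathrm{err}(\rho).
$$

*Proof.* For a sample with $x\models\rho$ and $y_0=+1$, let $R=\{i\notin\mathrm{var}(\rho):y_i=-1\}$. For other samples let $R=\emptyset$. Then $\mathrm{Tot}_j(\rho)=\mathbb E\binom{|R|}j$. Any term of $f$ satisfied by $x$ contains all the variables in $R$, so $|R|\le W$. This proves the first claim, and also shows that $\mathrm{Tot}_j(\rho)\le W^{j-1}\mathrm{Tot}_1(\rho)$.

An edge from a positive $x\models\rho$ to a negative $a=x^{\oplus i}\models\rho$ contributes $\mu(x)p_i(a_i)$ to $\mathrm{Tot}_1(\rho)$. By (1), this is at most $\alpha^2\mu(a)p_i(x_i)$. Summing over edges,
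$$
\mathrm{Tot}_1(\rho)\le\alpha^2\,\mathbb E_{a\sim\mu}\big[\Lambda(a)\,\mathbf 1[a\models\rho,\ f(a)=-1]\big].
$$
Split the expectation at $\Lambda=2r^2W$. By Hölder's inequality and Lemma 4.2, it is at most
$$
2r^2W\,\mathrm{err}(\rho)+2\alpha rW\,\mathrm{err}(\rho)^{1-1/r}.
$$
Since $\mathrm{err}(\rho)^{-1/r}\le\gamma^{-1/r}\le e$, this is at most $8\alpha r^2W\,\mathrm{err}(\rho)$. ∎

**Lemma 4.4 (The Correct Branch Survives).** *If $t$ is a term of $f$ with $|t|\le w$ and $\mu(t)\ge\epsilon/(4s)$, then $\mathcal L$ contains a term $\rho\subseteq t$.*

*Proof.* We first record two facts about Step 2.

- A set $J$ of permitted size $j$ with $\mathrm{Score}(\rho,J)\ge\theta$ belongs to $\mathcal H_j$. Indeed, all its nonempty subsets have score at least $\theta=4\tau$.
- For a member of $\mathcal H_j$, the estimate lies between $2/3$ of the true score and twice the true score.

Such a set $J$ therefore receives at least the fraction
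$$
\frac{\mathrm{Score}(\rho,J)}{3\cdot2^j\,\mathrm{Tot}_j(\rho)}\tag{2}
$$
of its parent's credit.

Start at $\rho=\emptyset$. While $\mathrm{err}(\rho)>\gamma$, take $J$ from Lemma 4.1. We have $p(J)\ge p(t)\ge\epsilon/(4s\alpha^w)$ and $w\binom wj\le4^w$, so $\mathrm{Score}(\rho,J)\ge\theta$. There are two cases.

*Case 1: $j\le k$.* Move to $\rho\cup J$. By Lemma 4.1 and the second bound of Lemma 4.3, the fraction (2) is at least
$$
\frac{p(J)}{3\cdot2^j\cdot\alpha^{2j}w^{j+1}\cdot8\alpha^3r^2W^j}\ \ge\ p(J)\,Q^{-j}.
$$

*Case 2: $j>k$.* Move to $\rho\cup J'$, where $J'$ is any $k$-element subset of $J$. Its score is still at least $\theta$. By the first bound of Lemma 4.3, its fraction is at least $\theta/(3(2W)^k)\ge\theta Q^{-k}$.

The sets added along this branch are disjoint subsets of $t$, so Case 2 occurs at most $w/k$ times. The credit is therefore always at least $p(t)\,Q^{-w}\theta^{w/k}\ge\lambda$, and no node on the branch is dropped. Since $\mathrm{err}(t)=0$, the branch reaches some $\rho\subseteq t$ with $\mathrm{err}(\rho)\le\gamma$. As $\tau\le\gamma$, this term enters $\mathcal L$. ∎

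*Proof of Theorem 1.1.* We bound the error first. Among the terms in the hypothesis of the theorem, those of mass below $\epsilon/(4s)$ have total mass at most $\epsilon/4$. By Lemma 4.4, at most $s$ members of $\mathcal L$ therefore cover all positive inputs outside a set of measure $\epsilon/2$. If $\mathcal L$ is empty, we are done.

Otherwise, let $u$ be the positive mass not yet covered by $h$, minus $\epsilon/2$. Some member of $\mathcal L$ covers at least $u/s$ new positive mass, and the chosen member loses at most $2\tau$ against it. Each round thus replaces $u$ by at most $(1-1/s)u+2\tau$. After $M$ rounds,
$$
u\le e^{-M/s}+2s\tau\le\epsilon/4.
$$
So the false negatives have mass at most $3\epsilon/4$. Every member of $\mathcal L$ has error at most $3\gamma$, so the false positives have mass at most $3\gamma M=\epsilon/4$.

For the running time, note that the search has depth at most $w$, and the credits at each depth sum to at most $1$. It therefore has at most $(w+1)/\lambda$ nodes. Members of $\mathcal H_j$ have true score at least $\tau$, so $|\mathcal H_j|\le W^j/\tau$ by Lemma 4.3. The total time is thus polynomial in $n$, $M$, $W^w$, $1/\tau$ and $1/\lambda$. Finally, $r^w\le w^we^r\le e\,w^w/\gamma$ and $1/\theta=(2\alpha)^{3w}\mathrm{poly}(s/\epsilon)$. Substituting these into $1/\lambda=Q^w\theta^{-1-w/k}$ gives the stated bound. ∎

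## 5. A Matching Lower Bound

Case 2 above pays a factor exponential in $w$ for only $k$ literals. To show that this is necessary, we hide parity checks on blocks of variables. The blocks overlap so evenly that no $k$ coordinates reveal where they lie.

### 5.1 The Hard Targets

Set
$$
\ell=\Big\lfloor\frac w{72k}\Big\rfloor,\qquad q=2^{4\ell},\qquad d=12k\ell,\qquad w_0=6d\le w,\qquad L=q^{2k}.
$$
Then $2^d=q^{3k}$. For large $w$ we also have $\ell\ge\log_2w$, and hence $q>w$.

Fix $G\in\mathbb F_2^{d\times w_0}$ such that every nontrivial combination of its rows has weight at least $d$. Such a matrix exists, since by Hoeffding's inequality a random one fails with probability at most $2^de^{-4d/3}<1$. We call the vectors in its row space *codewords*.

A *gadget* has variable set $V=[w_0]\times\mathbb F_q$, viewed as $w_0$ columns. Fix distinct $\xi_1,\dots,\xi_{w_0}\in\mathbb F_q$, and let $\pi=(\pi_1,\dots,\pi_{w_0})$ be independent uniform permutations of $\mathbb F_q$. Each of the $q^k$ polynomials $u$ over $\mathbb F_q$ of degree less than $k$ defines a block
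$$
B_u=\{(j,\pi_j(u(\xi_j))):j\in[w_0]\}.
$$
Write $x_u\in\mathbb F_2^{w_0}$ for the bits of $x$ in $B_u$, ordered by column. The block is *active* if $Gx_u=0$. Let $g_\pi(x)\in\{0,1\}$ indicate that no block is active.

The target $f_\Pi$ uses $L$ gadgets on disjoint variables, with independent choices $\Pi=(\pi^1,\dots,\pi^L)$. It is positive when some block of some gadget is active. It is a DNF of width $w_0$ with $Lq^k2^{w_0-d}=2^{w_0}$ terms, on $Lw_0q\le q^{4k}\le2^w$ variables.

### 5.2 Proof of the Lower Bound

**Lemma 5.1 (Few Blocks Cannot Cancel).** *Take at most $\ell$ distinct blocks and place a codeword on each, not all zero. Let $S\subseteq V$ be the symmetric difference of their supports. Then $S\neq\emptyset$, and over the choice of $\pi$ the set $S$ is uniform on a family of at least $q^{d/2}$ sets. For each fixed $\pi$ and uniform $x$, any $\ell$ of the vectors $Gx_u$ are independent and uniform.*

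*Proof.* Two blocks share at most $k-1$ variables. A nonzero codeword therefore keeps at least $d-\ell k\ge d/2$ of its variables in $S$, and these lie in distinct columns. Each column contains at most $\ell<q$ elements of $S$. At least $d/2$ columns thus meet $S$ in a nonempty proper subset, and each such subset has at least $q$ images under permutations of its column. This proves the claims about $S$.

Every nontrivial parity of the vectors $Gx_u$ is the parity of $x$ on such a set $S$. It is unbiased because $S\ne\emptyset$, which gives independence and uniformity. ∎

The next lemma says that a product of few neighboring labels looks constant to any test fixed in advance. Write $x^{\oplus0}=x$ and $\beta=2q^{-k\ell}$.

**Lemma 5.2 (One Gadget).** *For every $A\subseteq\{0\}\cup V$ with $|A\cap V|\le k$, there is a number $c_A$ such that every $\psi:\{0,1\}^V\to[-1,1]$ satisfies*
$$
\mathbb E_\pi\Big|\,\mathbb E_x\Big[\psi(x)\prod_{i\in A}g_\pi(x^{\oplus i})\Big]-c_A\,\mathbb E_x[\psi(x)]\,\Big|\le\beta.
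$$

The proof is in Appendix A.2.

**Lemma 5.3 (Queries Concentrate).** *Fix an order-$k$ query, and let $F(\Pi)$ be its true value for $f_\Pi$. Then*
$$
\mathbb E_\Pi|F-\mathbb EF|\le\sigma:=q^{-k(\ell-5)}.
$$

*Proof.* Average the query over $x'$. The result is a function of $x$, $f(x)$ and the labels $f(x^{\oplus i})$. It is bounded by $1$ and has degree at most $k$ in those labels.

Single out one gadget, and fix the permutations and inputs of all the others. Put $z_i=g_\pi(x^{\oplus i})$ for $i\in\{0\}\cup V$. The label $f(x)$, and the labels for flips outside $V$, depend only on $z_0$. The label for a flip $i\in V$ depends only on $z_i$. The query therefore has a multilinear expansion
$$
\sum_{A:\,|A\cap V|\le k}\psi_A(x)\prod_{i\in A}z_i .
$$
It is bounded by $1$ for all Boolean values of the $z_i$, so Möbius inversion gives $|\psi_A|\le2^{|A|}\le2^{k+1}$. There are at most $2(|V|+1)^k\le2q^{2k}$ sets $A$.

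By Lemma 5.2, resampling this gadget's permutations changes $F$ in expected absolute value by at most
$$
2q^{2k}\cdot2^{k+1}\cdot2\beta\le q^{-k(\ell-3)}.
$$
Resample the $L=q^{2k}$ gadgets one at a time. For an independent copy $\Pi'$, this gives $\mathbb E|F(\Pi)-F(\Pi')|\le\sigma$. Jensen's inequality completes the proof. ∎

*Proof of Theorem 1.4.* We have $\log_2(1/\sigma)=4k\ell(\ell-5)=\Omega(w^2/k)$. It therefore suffices to consider at most $\sigma^{-1/3}$ queries of tolerance $\sigma^{1/3}$. The oracle answers $\mathbb E_\Pi F$ whenever this is within tolerance, and gives the true value otherwise.

Fix the algorithm's coins and run it on the answers $\mathbb E_\Pi F$. This determines a sequence of queries and a hypothesis $h$, none of which depends on $\Pi$. By Lemma 5.3, Markov's inequality and a union bound, the actual run coincides with this one with probability at least $1-\sigma^{1/3}$.

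It remains to show that a fixed $h$ has large error. The mean $\nu=\mathbb E_xg_\pi(x)$ does not depend on $\pi$. The $q^k$ blocks are active pairwise independently, each with probability $q^{-3k}$. Hence $1/L-1/L^2\le1-\nu\le1/L$, and $\nu^L=1/e+o(1)$.

Let $\bar g=\mathbb E_\pi g_\pi$. Apply Lemma 5.2 with $A=\{0\}$, first to $\psi=1$ and then to $\psi=\mathrm{sign}(\bar g-c_A)$. Together these give $\mathbb E_x|\bar g-\nu|\le2\beta$. The probability $\Pr_\Pi[f_\Pi(x)=-1]$ is the product of $\bar g$ over the $L$ gadgets, so
$$
\mathbb E_x\Big|\Pr_\Pi[f_\Pi(x)=-1]-\nu^L\Big|\le2L\beta=o(1).
$$
The error of $h$, averaged over $\Pi$, is thus at least $1/e-o(1)$. This error is itself the value of an order-$0$ query. By Lemma 5.3, it exceeds $1/3$ with probability $1-o(1)$. Averaging over the algorithm's coins gives a fixed $\Pi$ as claimed. ∎

## 6. Algorithmic Implications and Sample-Based Implementation

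### 6.1 Estimating Joint Scores

One batch of samples answers every query of Algorithm 1, so all labels can be requested before the search starts.

**Lemma 6.1 (Sample Size).** *With probability at least $1-\delta$, empirical frequencies from $(2\alpha)^{O(w)}\mathrm{poly}(s/\epsilon)\log(2n/\delta)$ samples answer all queries of Algorithm 1 to within $\tau/2$.*

*Proof.* Each query is the probability of an event described by its type and by at most $M+1$ terms of width at most $w$. There are $(2n)^{O(wM)}$ such events. By Hoeffding's inequality and a union bound, $O(\tau^{-2}(wM\log(2n)+\log(1/\delta)))$ samples estimate all of them at once. This includes the ones that the algorithm selects adaptively. ∎

### 6.2 Proofs of the Corollaries

*Proof of Corollary 1.2.* A term of width $j$ has mass at most $(1-c/\alpha)^j$. For $w=\lceil(\alpha/c)\ln(4s/\epsilon)\rceil$, the terms wider than $w$ therefore have total mass at most $\epsilon/4$. The tolerance $\tau$ does not depend on $W$, so we may set
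$$
W=\max\big(w,\ \lceil(2\alpha/c)\ln(4s/\tau)\rceil\big)=O(\log(s/\epsilon)).
$$
Let $f_W$ consist of the terms of $f$ of width at most $W$.

If $f$ and $f_W$ label a sample differently, then $x$ is within one flip of satisfying a term wider than $W$. Split each such term into two parts with at least $W/2$ literals each. Then $x$ satisfies one of these parts, which has total probability at most $2s(1-c/\alpha)^{W/2}\le\tau/2$.

The estimates of Lemma 6.1 are therefore $\tau$-accurate for $f_W$. Apply Theorem 1.1 to $f_W$ with order $\min(k,w)$. The output has error at most $\epsilon+\tau/2\le2\epsilon$ against $f$, and rescaling $\epsilon$ finishes the proof. ∎

*Proof of Corollary 1.3.* The positive leaves form a DNF of width at most $W=D_{opt}$. Let $w=\min(D_{opt},\lceil4\Delta_{opt}/\epsilon\rceil)$. By Markov's inequality, the leaves deeper than $w$ have total mass at most $\epsilon/4$. At most $2^w$ leaves have depth at most $w$. Apply Theorem 1.1 and Lemma 6.1 with $\alpha=1$, $s=2^w$ and $k=w$. ∎

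## 7. Conclusion

The samples used to estimate influences determine much more than the influences. For DNF, reading $k$ neighboring labels together divides the exponent by $k$, and no order-$k$ statistical algorithm does better in the range of Theorem 1.4. At order $\log s/\log\log s$, the same samples support learning in almost polynomial time.

## 8. Limitations

Algorithm 1 outputs a DNF even when the target is a tree, and it needs upper bounds on $s$, $w$, $W$ and $\alpha$. When the biases are unrestricted, its running time depends on width as well as size. Theorem 1.4 concerns statistical queries, and it says nothing about algorithms that process individual samples in other ways. Its hard targets are DNF formulas, so it gives no lower bound for decision trees.

## 9. Future Direction

The two bounds meet only up to order about $\log s/\log\log s$. We do not know whether higher orders can remove the remaining factor $s^{O(\log\log s)}$. Doing so would give polynomial-time learning from queries at distance one.

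## A. Omitted Proofs

### A.1 Proof of Lemma 4.2 (Sensitivity of Negative Inputs)

Fix a negative input $a$ with $\Lambda(a)\ge2r^2W$. For each coordinate $i$ with $f(a^{\oplus i})=+1$, choose a term $t_i$ of $f$ satisfied by $a^{\oplus i}$. Note that $i\in\mathrm{var}(t_i)$. Call a tuple $(i_1,\dots,i_r)$ of such coordinates *compatible* if $i_u\notin\mathrm{var}(t_{i_v})$ whenever $u\ne v$. The entries of a compatible tuple are distinct, and flipping any nonempty subset of them in $a$ gives a positive input.

Draw the entries independently, choosing $i$ with probability $p_i(1-a_i)/\Lambda(a)$. Each ordered pair of positions violates compatibility with probability at most $W/\Lambda(a)$. The tuple is therefore compatible with probability at least $1/2$, that is,
$$
\sum_{\text{compatible tuples}}\ \prod_{u=1}^rp_{i_u}(1-a_{i_u})\ \ge\ \frac{\Lambda(a)^r}2.
$$
Let $z$ denote $a$ with all $r$ entries flipped. The second inequality of (1) gives
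$$
\sum_{\text{compatible tuples}}\mu(z)\ \ge\ \frac{\mu(a)\,\Lambda(a)^r}{2\alpha^r}.\tag{3}
$$

We now count how often a given $z$ can arise. Fix an order on the terms of $f$. The first term satisfied by $z$ is not satisfied by $a$, so it contains a flipped variable. Record the position of one such variable in that term, which is a number in $[W]$, and undo its flip. The resulting input is positive as long as some flip remains, so we can repeat this $r$ times.

From $z$ and the $r$ recorded positions we recover $a$ and the set of flipped coordinates. Each $z$ therefore arises from at most $r!\,W^r\le(rW)^r$ pairs of an input and a compatible tuple. Summing (3) over $a$ and using $\sum_z\mu(z)\le1$ proves the lemma. ∎

### A.2 Proof of Lemma 5.2 (One Gadget)

Let $Z_u(x)$ indicate that block $u$ is active at $x^{\oplus i}$ for some $i\in A$. Then $Z_u=\mathbf 1[Gx_u\in\Sigma_u]$, where $\Sigma_u$ contains:

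- column $j$ of $G$, for each variable of $A\cap B_u$ that lies in column $j$ of $V$;
- the zero vector, if $A\not\subseteq B_u$.

Thus $|\Sigma_u|\le k+1$, and $\Sigma_u$ is determined by $A\cap B_u$. With $N=\sum_uZ_u$, the product in the lemma equals $\mathbf 1[N=0]$. We approximate it by
$$
P=\sum_{|U|<\ell}(-1)^{|U|}\prod_{u\in U}Z_u,
$$
where $U$ ranges over sets of polynomials.

**Truncation error.** The Bonferroni inequalities give $|\mathbf 1[N=0]-P|\le\binom N\ell$. By Lemma 5.1, the variables $Z_u$ are $\ell$-wise independent. Using $k+1\le q^k$, we get, for every $\pi$,
$$
\mathbb E_x\binom N\ell\le\big(q^k(k+1)2^{-d}\big)^\ell\le q^{-k\ell}.\tag{4}
$$

**The mean of $P$.** For $A'\subseteq A\cap V$, count the blocks that contain $A'$. There are none if two elements of $A'$ share a column. Otherwise there are exactly $q^{k-|A'|}$, by polynomial interpolation and $|A'|\le k$. Neither count depends on $\pi$.

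By inclusion–exclusion, the multiset of intersections $A\cap B_u$ does not depend on $\pi$ either. The same is then true of the multiset of means $\mathbb E_xZ_u=|\Sigma_u|2^{-d}$. By $\ell$-wise independence, $\mathbb E_xP$ is a symmetric function of these means. It is therefore a constant, which we take as $c_A$.

**The remaining Fourier coefficients.** Each $Z_u$ has an expansion over the $2^d$ codewords,
$$
Z_u=\sum_c\zeta_{u,c}\,(-1)^{c\cdot x_u},\qquad|\zeta_{u,c}|\le(k+1)2^{-d}.
$$
Substitute this into $P$. The terms in which all codewords are zero sum to $c_A$. Every other term, indexed by $U$ and $(c_u)_{u\in U}$, is a multiple of the parity on a set $S_\pi(U,c)$ as in Lemma 5.1. Hence
$$
\big|\mathbb E_x[\psi P]-c_A\mathbb E_x\psi\big|\le\sum_{|U|<\ell}\ \sum_{c\ne0}\big((k+1)2^{-d}\big)^{|U|}\,\big|\widehat\psi(S_\pi(U,c))\big|,
$$
where $\widehat\psi$ denotes the Fourier transform of $\psi$.

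For fixed $(U,c)$, the set $S_\pi(U,c)$ is uniform on at least $q^{d/2}$ sets. Cauchy–Schwarz and Parseval's identity give $\mathbb E_\pi|\widehat\psi(S_\pi(U,c))|\le q^{-d/4}=q^{-3k\ell}$. The weights in the double sum do not depend on $\pi$, and they total at most
$$
\sum_{j<\ell}\big(q^k(k+1)\big)^j\le q^{2k\ell}.
$$
The expectation of the double sum is therefore at most $q^{-k\ell}$. Adding the truncation error (4) gives $\beta=2q^{-k\ell}$. ∎
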